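# Tight bounds on oracle calls and branch-and-bound leaves for the 0–1 Time-Bomb Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the 0–1 Time-Bomb Knapsack Problem (01-TB-KP), $t$ of the items may explode and destroy the whole load, and the expected profit is to be maximised. Monaci, Pike-Burke and Santini solve it with at most $2^t$ calls to an oracle for the ordinary knapsack problem, or with a branch-and-bound tree of at most $2^t$ leaves. We determine how far these worst-case counts can be reduced.

Suppose that the non-explosive items are accessed only through the oracle, with their data unchanged and with at most the original capacity. If a call may change the profits of the time-bombs, exactly $\binom{t}{\lfloor t/2\rfloor}$ calls are necessary and sufficient to decide whether the optimum exceeds a given value. If a call may replace the time-bombs by $k$ arbitrary items with side constraints, the number is exactly $\lceil 2^t/(k+1)\rceil$. Branch-and-bound needs all $2^t$ leaves, even with general disjunctions and exact integer hulls, if it prunes with log-concave overestimators of the objective that are valid on a face of the cube. The lower bounds concern exact solution, and use explicit instances with exponentially large numbers of polynomial encoding length.

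*Keywords:* knapsack problem, stochastic optimization, oracle complexity, branch-and-bound, lower bounds

## 1. Introduction

The 0–1 Knapsack Problem (01-KP) is $\mathcal{NP}$-hard, but it is solved so well in practice that algorithms for its variants often treat it as a basic operation. Such algorithms can be compared by the number of times they perform this operation.

Monaci et al. [14] introduced the **0–1 Time-Bomb Knapsack Problem** (01-TB-KP), motivated by the transport of hazardous goods and by data centre management. Some items, the *time-bombs*, explode independently with given probabilities, and one explosion cancels all profit. The other items are *deterministic*. Once the time-bombs have been chosen, a 01-KP remains. With $t$ time-bombs, this gives a subset enumeration scheme with at most $2^t$ calls to a 01-KP oracle, and a branch-and-bound (B&B) algorithm with at most $2^t$ leaves.

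We ask how much can be gained in the worst case from better oracle calls, stronger relaxations, cutting planes or general branching. Section 2 makes the question precise and reviews earlier work. Section 3 gives algorithms that use fewer calls. Section 4 builds instances in which all $2^t$ choices of time-bombs are almost exactly tied, and Section 5 derives the lower bounds from them.

Our results are as follows. The first two assume that deterministic items are accessed only through the oracle, with unchanged data and at most the original capacity, and that the algorithm never errs.

- If calls may re-price the time-bombs, comparing the optimum with a given value takes exactly $\binom{t}{\lfloor t/2\rfloor}$ calls in the worst case. A randomised algorithm finds the optimum with $O(2^{t/2})$ further calls in expectation. Subset enumeration can thus be improved by a factor asymptotic to $\sqrt{\pi t/2}$, and by no more.
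- If calls may contain $k$ artificial items with arbitrary weights, profits and side constraints, the exact number is $\lceil 2^t/(k+1)\rceil$. The hard instances have size polynomial in $t$ and $k$.
- An algorithm that reads all the data, and makes re-pricing calls at the original capacity at unit cost, cannot improve the base 2 unless the same is possible for circuit satisfiability.
- Some instances with $O(t^2)$ items force $2^t$ leaves under any linear disjunctions and valid cuts. This holds for the class of bounds defined in Section 2.2, which contains both upper bounds of [14] and the log-concave envelope of the objective on every face of the cube.

## 2. Problem definition

There are $n$ items with positive integer weights $w_j$ and profits $p_j$, and an integer capacity $c$. The time-bombs form the set $T=\{1,\dots,t\}$, with $t\ge1$. Time-bomb $j$ survives with rational probability $\pi_j\in(0,1)$. For a vector $a$ we write $a(S)=\sum_{j\in S}a_j$, with the exception that $\pi(S)=\prod_{j\in S}\pi_j$. The incidence vector of $S$ is $\chi_S$. The problem is

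$$z^*=\max\{f(x): w^\top x\le c,\ x\in\{0,1\}^n\},\qquad f(x)=\big(p^\top x\big)\prod_{j\in T}\big(1-(1-\pi_j)x_j\big).$$

Let $v(d)$ be the largest profit of a set of deterministic items of weight at most $d$, with $v(d)=-\infty$ for $d<0$. For $S\subseteq T$ put

$$d_S=c-w(S),\qquad P(S)=p(S)+v(d_S),\qquad V(S)=P(S)\,\pi(S).$$

Then $z^*=\max_S V(S)$. The *decision problem* asks whether $z^*>z$ for a given $z\ge0$.

### 2.1. Oracle calls

We consider two kinds of call. In both, the deterministic items keep their weights and profits, and the algorithm chooses an integer capacity $c'\le c$.

- A **re-pricing call** is a 01-KP on the original items, in which the time-bombs keep their weights and receive arbitrary real profits.
- A **$k$-call** replaces the time-bombs by at most $k$ artificial items with arbitrary non-negative integer weights and real profits. The algorithm may also prescribe which subsets of the artificial items are admissible.

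The oracle returns the optimal value and some optimal solution. In both cases the value has the form

$$\nu=\max_Y\ \{a(Y)+v(d(Y))\},\tag{1}$$

where $Y$ ranges over the admissible sets of time-bombs or artificial items, $a$ is their profit vector, and $d(Y)\le c$ is the capacity they leave.

A *black-box algorithm* knows $c$ and the data of the time-bombs, and learns about the deterministic items only through calls. It may be adaptive and randomised, and its computing time is unlimited. It must always be correct, whichever optimal solutions the oracle returns.

Subset enumeration uses $0$-calls. The 01-KP instances solved in the B&B of [14] amount to re-pricing calls with $c'=c$, since a profit of large absolute value forces or excludes a time-bomb.

### 2.2. Branch-and-bound certificates

A *box* is a subset of $[0,1]^n$ obtained by fixing some variables to 0 or 1 and, optionally, restricting $p^\top x$ and $\sum_{j\in T}x_j\ln\pi_j$ to intervals. Fix an integer $\theta\ge1$. A **$\theta$-bound** on a box $B$ is a function $g:B\to[0,\infty)$ such that:

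1. $g\ge f$ at every binary point of $B$, whether or not that point fits in the knapsack;
2. $g^{-\theta}$ is convex, with $0^{-\theta}=+\infty$.

Every non-negative concave or log-concave function satisfies the second condition.

A **$\theta$-certificate** is a family of convex sets that covers the feasible binary points, such that each set $Q$ lies in a box carrying a $\theta$-bound $g$ with $g\le z^*$ on $Q$. The box and the bound may differ from set to set.

The leaves of a B&B tree that prunes with $\theta$-bounds form such a certificate. This is true for any linear disjunctions, and for any cuts that preserve the feasible binary points of a node. Dominance and symmetry rules are not part of the model.

Both upper bounds of [14] are covered. The combinatorial bound maximises an affine overestimator over the integer hull of a node. The continuous bound maximises $f$ itself, which is log-concave (though not concave in general).

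### 2.3. Related problems

Goldberg and Rudolf [9] study the problem without a capacity constraint. They prove it $\mathcal{NP}$-hard and give a fully polynomial approximation scheme. Montemanni and Smith [15] solve the 01-TB-KP by partial linearisations and report the best results on the benchmark of [14]. We know of no earlier worst-case improvement on the $2^t$ calls, and of no lower bound for either model above.

A re-pricing call resembles a demand query in combinatorial auctions, where Nisan and Segal [16] obtained a central binomial lower bound on communication. The closest precedent for our adversary argument is due to Dütting et al. [6]. For a problem in contract design, they tie exponentially many solutions, perturb one, and show that a demand query examines only a few. Here the ties must be produced by a knapsack with polynomially many items, and the resulting counts are exact. Our algorithm combines the greedy inequality of Edmonds [7] with a parametric test in the style of Dinkelbach [5]. The use of symmetric chains to minimise queries goes back to Hansel [10].

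Chvátal [3] proved exponential lower bounds for a class of knapsack algorithms that branch on variables. For general disjunctions, see Dey and Shah [4] and Gläser and Pfetsch [8]. These results concern linear objectives, for which the integer hull closes the root node. Our midpoint argument is of the kind used in [4], by Hijazi et al. [11], and by Kaibel and Weltge [12].

Finally, merging equations into one knapsack equation is classical [13], and Carstensen [2] constructed parametric knapsack instances with superpolynomially many breakpoints.

## 3. Exact algorithms

We say that a call *settles* a family $\mathcal C$ of subsets of $T$ at level $z$ if it either shows that $V(S)\le z$ for all $S\in\mathcal C$, or yields a set $S$ with $V(S)>z$ together with its value. This set need not belong to $\mathcal C$.

### 3.1. Chain enumeration

A *chain* is a family of sets totally ordered by inclusion. The function $1/\pi(S)$ has an affine overestimator that is exact on any given chain, and this allows one call to handle the whole chain.

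**Theorem 3.1.** *One re-pricing call with capacity $c$ settles any chain at any level $z\ge0$. Hence $\binom{t}{\lfloor t/2\rfloor}$ such calls solve the decision problem.*

*Proof.* Renumber the time-bombs so that each set of the chain is a prefix $T_j=\{1,\dots,j\}$, with $T_0=\emptyset$. Put $\ell_j=(1/\pi_j-1)/\pi(T_{j-1})$. For every $S\subseteq T$, a telescoping sum gives

$$\frac1{\pi(S)}=1+\sum_{j\in S}\frac{1/\pi_j-1}{\pi(S\cap T_{j-1})}\le 1+\ell(S),$$

with equality when $S$ is a prefix.

Call the oracle with profits $p_j-z\ell_j$ on the time-bombs, so that $\nu=\max_S\{P(S)-z\ell(S)\}$. If $\nu\le z$, every prefix satisfies $P(S)\le z/\pi(S)$. If $\nu>z$, the returned set satisfies

$$P(S)=\nu+z\ell(S)>z(1+\ell(S))\ge z/\pi(S).$$

The second claim follows because the subsets of a $t$-element set can be partitioned into $\binom{t}{\lfloor t/2\rfloor}$ chains [1]. □

### 3.2. Artificial items

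**Theorem 3.2.** *One $k$-call settles any family of at most $k+1$ sets at any level $z\ge0$. Hence $\lceil 2^t/(k+1)\rceil$ such calls solve the decision problem.*

*Proof.* Discard the sets that do not fit, and let $S_0$ be the lightest of the remaining sets $S_0,S_1,\dots$. Put $\tau(S)=z/\pi(S)-p(S)$. For $i\ge1$, create an item of weight $w(S_i)-w(S_0)$ and profit $\tau(S_0)-\tau(S_i)$. Allow at most one of these items, and use capacity $d_{S_0}$. Then

$$\nu-\tau(S_0)=\max_i\{v(d_{S_i})-\tau(S_i)\},$$

and term $i$ is positive exactly when $V(S_i)>z$. □

### 3.3. From decision to optimisation

**Theorem 3.3.** *For either kind of call, let $L$ be the count in Theorem 3.1 or 3.2. A randomised black-box algorithm computes $z^*$ with at most $L+2^{t/2+1}+1$ calls in expectation.*

*Proof.* Draw $s=\lceil2^{t/2}\rceil$ subsets of $T$ independently and uniformly, and evaluate each with at most one call. Let $z$ be the maximum of their values and 0. Then process the $L$ families in turn. Whenever a call yields a set with $V(S)>z$, put $z=V(S)$ and settle the same family again. At the end $z=z^*$.

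Each repetition is caused by a different set that is strictly better than all samples. By symmetry, a further uniform sample has this property with probability at most $1/(s+1)$. The expected number of repetitions is therefore at most $2^t/(s+1)\le2^{t/2}$. □

## 4. Instance generation

We want $P(S)$ to be almost exactly proportional to $1/\pi(S)$. To achieve this, we make the deterministic items simulate a circuit that computes the profit needed to compensate for the risk of $S$.

The construction has an integer parameter $m\ge2$. Put

$$R=2^t,\qquad K=2\,(m+1)!\ge12,\qquad u_j=2^{j-1}\quad(j\in T).$$

The numbers $u(S)$ are distinct and smaller than $R$. We repeatedly use the *digit rule*: if integers $b_i$ and $D$ satisfy $|b_i|<D$ and $\sum_i b_iD^i=0$, then all $b_i$ are zero.

### 4.1. Weights

Take a circuit of NAND gates, of size polynomial in $t$ and $m$, with inputs $\bar x_j=1-x_j$ for $j\in T$. It outputs the numbers $\binom u2,\dots,\binom um$, where $u=\sum_j u_jx_j$, using $tm$ binary digits for each. For $m=2$, $O(t^2)$ gates suffice. Write the following equations in binary variables, in this order:

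1. $x_j+\bar x_j=1$ for $j=1,\dots,t$;
2. $a+b+2g-s=2$ for each gate with inputs $a,b$ and output $g$, where $s$ is a new variable;
3. $y+\bar y=1$ for each variable $y$ introduced so far other than $x_1,\dots,x_t$, where $\bar y$ is a new variable.

An equation of the second group forces $g=1-ab$ and determines $s$. Thus every $x=\chi_S$ extends to exactly one solution. We denote its vector of auxiliary variables by $y(S)$.

Let $A$ be the sum of the absolute values of all coefficients and right-hand sides, and put $D=K+2A$. Multiply the equations by $1,D,D^2,\dots$ and add them. By the digit rule, the resulting equation

$$\alpha^\top x+\beta^\top y=\gamma\tag{2}$$

has the same binary solutions as the system. Its coefficients satisfy

$$\alpha_j=D^{j-1},\qquad \beta_i>\alpha(T)\ \text{ for all } i.\tag{3}$$

To see the inequality, let $D^r$ be the first multiplier in the third group. Each auxiliary variable occurs exactly once in that group, so $\beta_i\ge D^r-AD^{r-1}>D^r/2$. On the other hand, $\alpha(T)\le AD^{r-1}<D^r/2$.

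Let $W$ be the sum of all $\alpha_j$ and $\beta_i$. Since $(\chi_T,y(T))$ solves (2), we have $\alpha(T)\le\gamma\le W$.

### 4.2. Profits and probabilities

Choose an integer $N\ge4KWR^{m+1}$, with equality unless stated otherwise. Define

$$\varphi(u)=\sum_{i=0}^m\binom ui N^{-i},\qquad Z=KN^m,\qquad \Lambda=KN^{m-1}R,\qquad M=K\Lambda.$$

The choice of $N$ gives $MW\le Z/4$.

For $2\le i\le m$, give the output variable that carries digit $2^b$ of $\binom ui$ a *bonus* $KN^{m-i}2^b$. The other auxiliary variables have bonus 0. The vector $e$ of these bonuses satisfies

$$e^\top y(S)=G(S):=K\sum_{i=2}^m\binom{u(S)}{i}N^{m-i}.$$

Give time-bomb $j$ the bonus $KN^{m-1}u_j$. The entries of $e$ sum to at most $K(m-1)N^{m-2}R^m<KN^{m-1}$, so all bonuses together sum to less than $\Lambda$.

Instance $I$ has capacity $c=3\gamma$, survival probabilities $\pi_j=1/\varphi(u_j)$, and the following items.

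| Item | Weight | Profit |
|---|---|---|
| time-bomb $j$ | $\alpha_j$ | $M\alpha_j+KN^{m-1}u_j$ |
| circuit item $i$, one per auxiliary variable | $\beta_i$ | $M\beta_i+e_i$ |
| first anchor | $2\gamma$ | $Z-M\gamma$ |
| second anchor | $2\gamma+1$ | $Z-M\gamma+1$ |
| spare item | $c$ | $1$ |

The instance can be written down in time polynomial in $t$ and $m$. Let $X_S$ be the solution consisting of the time-bombs $S$, the circuit items selected by $y(S)$, and the first anchor.

**Theorem 4.1.** *Instance $I$ has the following properties.*

*(a) Each $X_S$ has weight $c$ and profit $Z\varphi(u(S))\ge Z$. Every feasible solution not of this form has profit at most $Z-M/2$.*

*(b) For every $S\subseteq T$, $\ 0\le 1/\pi(S)-\varphi(u(S))\le2(R/N)^{m+1}$.*

*Consequently $P(S)\le Z/\pi(S)<P(S)+1$ for all $S$, and $z^*=Z$.*

*Proof.* By (2), $X_S$ has weight $3\gamma$ and profit $Z+KN^{m-1}u(S)+G(S)=Z\varphi(u(S))$.

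Consider any other feasible solution. If it has no anchor, its profit is at most $MW+\Lambda\le Z/2\le Z-M/2$. Otherwise it has exactly one anchor and no spare item. Its remaining items weigh at most $\gamma-1$, because weight $\gamma$ would make it some $X_S$. Its profit is then at most

$$Z-M\gamma+1+M(\gamma-1)+\Lambda\le Z-M/2.$$

This proves (a).

For (b), view $\varphi(u_j)$ as the polynomial $(1+s)^{u_j}$, truncated after degree $m$ and evaluated at $s=1/N$. The product of these polynomials over $j\in S$ has non-negative coefficients. They are at most those of $(1+s)^{u(S)}$, and equal to them up to degree $m$. The difference in (b) therefore lies between 0 and $\sum_{i>m}(R/N)^i\le2(R/N)^{m+1}$.

By (a), $P(S)=Z\varphi(u(S))$. Multiplying (b) by $Z$ gives $0\le Z/\pi(S)-P(S)\le2KR^{m+1}/N<1$. Finally, $V(\emptyset)=Z$. □

In particular, the value function of the deterministic items of $I$ satisfies

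$$h(S):=v(d_S)=Z-M\alpha(S)+G(S).\tag{4}$$

### 4.3. Hiding a better solution

For $S\subseteq T$, let $I_S$ be obtained from $I$ by giving the spare item weight $d_S$ and profit $h(S)+1$. Let $v_S$ be its value function. The next theorem shows that this change raises the optimum, although it is visible at only one capacity up to $c$.

**Theorem 4.2.** *The optimal value of $I_S$ exceeds $Z$. Moreover, $v_S(d_S)=v(d_S)+1$, and $v_S(d)=v(d)$ for every other integer $d\le c$.*

*Proof.* The set $S$ together with the spare item has expected profit $(P(S)+1)\pi(S)>Z$, where $P(S)$ refers to $I$.

In $I$, the spare item is never part of a set attaining $v(d)$ for $d\le c$. In $I_S$, it leaves room at most $\alpha(S)$, so by (3) and $\alpha(T)\le\gamma$ no other deterministic item can join it. Hence $v_S(d)=v(d)$ for $d<d_S$, and

$$v_S(d)=\max\{v(d),\,h(S)+1\}\qquad(d_S\le d\le c).$$

For $d>d_S$, exchanging the anchors in the deterministic part of $X_S$ shows that $v(d)\ge h(S)+1$. □

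## 5. Lower bounds

Consider a call on instance $I$, written in the form (1). We say that it *tests* $S$ if some admissible $Y$ satisfies

$$d(Y)=d_S\qquad\text{and}\qquad \nu-1<a(Y)+h(S)\le\nu.\tag{5}$$

**Theorem 5.1.** *A black-box algorithm that decides whether $z^*>Z$, or computes $z^*$, tests every $S\subseteq T$ when run on $I$.*

*Proof.* An optimal answer on $I$ does not contain the spare item, so it is feasible and has the same value on $I_S$. If the call does not test $S$, Theorem 4.2 gives $a(Y)+v_S(d(Y))\le\nu$ for all admissible $Y$, so the answer is also optimal on $I_S$. A run that never tests $S$ is therefore a possible run on $I_S$. The correct outputs for the two instances differ. □

The argument remains valid if the algorithm is told the data of every item except the spare one. It remains to bound what one call can test.

### 5.1. Re-pricing calls

**Theorem 5.2.** *The least worst-case number of re-pricing calls with which a black-box algorithm solves the decision problem is exactly $\binom{t}{\lfloor t/2\rfloor}$. The lower bound holds on instances of size polynomial in $t$.*

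*Proof.* The upper bound is Theorem 3.1. For the lower bound take $m=2$. By Theorem 5.1, it suffices to show that the sets tested by one call form a chain, since a chain contains at most one set of size $\lfloor t/2\rfloor$.

Suppose that a call with capacity $c'$ tests $S$ and $S'$ through $Y$ and $Y'$. Then

$$\alpha(S)-\alpha(Y)=c-c'=\alpha(S')-\alpha(Y').$$

By (3) and the digit rule, $\chi_S-\chi_Y=\chi_{S'}-\chi_{Y'}$. Checking each coordinate shows that this vector also equals $\chi_{S\cup S'}-\chi_{Y\cup Y'}$ and $\chi_{S\cap S'}-\chi_{Y\cap Y'}$. So $Y\cup Y'$ and $Y\cap Y'$ leave the capacities $d_{S\cup S'}$ and $d_{S\cap S'}$, and

$$2\nu\ge a(Y)+a(Y')+h(S\cup S')+h(S\cap S').$$

By (4), $h$ is an affine function of $\chi_S$ plus $K\binom{u(S)}2$. Hence

$$h(S\cup S')+h(S\cap S')=h(S)+h(S')+K\,u(S\setminus S')\,u(S'\setminus S).$$

If neither set contains the other, the last term is at least $K$. Then (5) gives $2\nu>2\nu-2+K$, a contradiction. □

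**Observation.** The proofs of Theorems 4.1, 4.2, 5.1 and 5.2 use only that the $u_j$ are positive integers with sum less than $R$. With $u_j=1$, the circuit needs $O(t)$ gates. Theorem 5.2 therefore holds even when $n=O(t)$ and all time-bombs have the same probability of exploding.

### 5.2. Calls with artificial items

Artificial items can address any residual capacities, so the tested sets need not form a chain. Their profits are still additive, however. Testing $k+2$ sets would therefore impose an approximate linear relation on the values $h(S)$, and we show that no such relation exists.

**Theorem 5.3.** *For every $k\ge0$, the least worst-case number of $k$-calls with which a black-box algorithm solves the decision problem is exactly $\lceil2^t/(k+1)\rceil$. The lower bound holds on instances of size polynomial in $t$ and $k$.*

*Proof.* The upper bound is Theorem 3.2. Take $m=\max\{2,k+1\}$. By Theorem 5.1, it suffices to show that no call tests $k+2$ distinct sets.

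Suppose that $S_0,\dots,S_{k+1}$ are tested through $Y_0,\dots,Y_{k+1}$. The $k+2$ vectors $(1,\chi_{Y_r})\in\{0,1\}^{k+1}$ are linearly dependent. Cramer's rule, applied to a minimal dependent subfamily, gives integers $\lambda_r$, not all zero, with

$$\sum_r\lambda_r=0,\qquad\sum_r\lambda_r\chi_{Y_r}=0,\qquad\sum_r|\lambda_r|\le(k+2)(k+1)!\le K/2.$$

By (5), the number

$$E=\sum_r\lambda_rh(S_r)=\sum_r\lambda_r\big(a(Y_r)+h(S_r)-\nu\big)$$

has absolute value at most $K/2$. By (4) it is a multiple of $K$, so $E=0$. That is,

$$M\sum_r\lambda_r\alpha(S_r)=\sum_r\lambda_rG(S_r).$$

The left side is a multiple of $M$, and the right side has absolute value at most $K\Lambda/2<M$. Hence both sides vanish.

Put $\mu_i=\sum_r\lambda_r\binom{u(S_r)}i$ for $0\le i\le m$. We have $\mu_0=0$. The vanishing of the left side and the digit rule in base $D$ give $\sum_r\lambda_r\chi_{S_r}=0$, and hence $\mu_1=0$. The vanishing of the right side reads $\sum_{i=2}^m\mu_iN^{m-i}=0$. Since $|\mu_i|\le KR^m/2<N$, the digit rule in base $N$ gives $\mu_2=\dots=\mu_m=0$.

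Thus $\sum_r\lambda_r\,q(u(S_r))=0$ for every polynomial $q$ of degree at most $m$. The $k+2\le m+1$ numbers $u(S_r)$ are distinct, so we can choose $q$ to vanish at all but any one of them. It follows that every $\lambda_r$ is zero, a contradiction. □

For $k=0$, the theorem says that subset enumeration is exactly optimal for the kind of call it makes.

### 5.3. Algorithms that read the whole instance

The bounds above rely on hiding one item. When nothing is hidden, the same construction gives a reduction. In the next theorem, the profits used in calls are rationals of polynomial encoding length.

**Theorem 5.4.** *Suppose that an algorithm reads the whole instance, makes re-pricing calls with capacity $c$ at unit cost, and solves the decision problem in time $b^t$ times a polynomial in the input size. Then satisfiability of a Boolean circuit with $t$ inputs can be decided, without an oracle, in time $b^t$ times a polynomial in the size of the circuit.*

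*Proof.* Take $m=2$. Write the given circuit with NAND gates and add it, with inputs $\bar x_j$, to the circuit of Section 4.1. Give its output variable a bonus of 1, and let $C(S)\in\{0,1\}$ be its output when $x=\chi_S$.

The bonuses sum to at most $\Lambda$, so the proof of Theorem 4.1 now gives $P(S)=Z\varphi(u(S))+C(S)$. Hence $z^*>Z$ if and only if the circuit is satisfiable.

It remains to answer the calls in polynomial time. With time-bomb profits $a_j$, the best solution with time-bomb set $S$ has value

$$Z+a'(S)+\tfrac K2u(S)^2+C(S),\qquad a'_j=a_j-M\alpha_j-\tfrac K2u_j.$$

Let $S$ be optimal. Adding or removing one time-bomb changes $C$ by at most 1. Therefore

$$\pm\big(a'_j+Ku(S)u_j\big)+\tfrac K2u_j^2\le1,$$

with the plus sign for $j\notin S$ and the minus sign for $j\in S$. Since $K/2>1$, it follows that $S=\{j:a'_j/u_j>-Ku(S)\}$.

So $S$ is one of the $t+1$ prefixes of the time-bombs sorted by non-increasing $a'_j/u_j$. We evaluate the circuit on each prefix and return the best $X_S$. □

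### 5.4. Branch-and-bound

Fixing all time-bombs makes $f$ affine on each of $2^t$ faces of the cube. The integer hulls of the feasible points in these faces form a certificate, so $2^t$ sets always suffice. We show that not even one set can be saved.

**Theorem 5.5.** *Fix an integer $\theta\ge1$. For every $t$ there is an instance with $t$ time-bombs, $O(t^2)$ items and encoding length polynomial in $t$, for which every $\theta$-certificate has at least $2^t$ sets.*

*Proof.* Take $m=2$ and put $\kappa=\theta+2$. Let $N$ be the least multiple of $\kappa$ that is at least $\max\{4KW,C_\theta\}\,R^3$, where $C_\theta$ is a sufficiently large constant. Put $\sigma=Z/(\kappa N)$, which is an integer.

Modify $I$ as follows. Multiply all weights and the capacity by $R$. Then remove weight $u_j$ and profit $\sigma u_j$ from each time-bomb $j$, and create a deterministic *filler* $j$ with that weight and profit. All data remain positive.

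A solution of the new instance consists of a set $F\subseteq T$ of fillers and a set $X$ of items of $I$. Suppose that $X$ has time-bomb set $S$, and has weight $\omega$ and profit $\rho$ in $I$. The new weight and profit are

$$R\omega+u(F)-u(S)\qquad\text{and}\qquad\rho+\sigma\big(u(F)-u(S)\big).$$

Since $|u(F)-u(S)|<R$, feasibility requires $\omega\le3\gamma$, and also $u(F)\le u(S)$ when $\omega=3\gamma$. By Theorem 4.1(a), the profit is then at most $Z\varphi(u(S))$ if $X=X_S$, and at most $Z-M/2+\sigma R<Z$ otherwise. So the optimal value is still $Z$.

Let $x(S,F)$ be the incidence vector of $X_S$ together with the fillers $F$. The $2^t$ points $x(S,S)$ are feasible. We show that no set of a certificate contains two of them.

Suppose that a set $Q$, with box $B$ and bound $g$, contains $x(S,S)$ and $x(S',S')$. Write $u=u(S)$ and $u'=u(S')$, and assume $u>u'$. Exchange the fillers to obtain

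$$x^1=x(S,S'),\qquad x^2=x(S',S).$$

These two points have the same midpoint $\hat x$ as the original pair, and $\hat x\in Q$ by convexity.

Both $x^1$ and $x^2$ lie in $B$. Indeed, they agree with the original points wherever those agree with each other, and they have the same two survival probabilities. Their profits are $Z\varphi(u)-\sigma(u-u')$ and $Z\varphi(u')+\sigma(u-u')$. These lie between the original profits, because $Z\varphi(u)-Z\varphi(u')\ge Z(u-u')/N\ge\sigma(u-u')$.

Put $\varepsilon=R/N$ and $\delta=(u-u')/(\kappa N)$, so that $1/(\kappa N)\le\delta\le\varepsilon$. Below, implied constants depend only on $\theta$. Theorem 4.1(b) gives $\varphi(u)\pi(S)=1+O(\varepsilon^3)$ and $\pi(S)=1-u/N+O(\varepsilon^2)$, and likewise for $S'$. Hence $f(x^i)=Z(1+s_i)$, where

$$s_1=-\delta\Big(1-\frac uN\Big)+O(\varepsilon^3),\qquad s_2=\delta\Big(1-\frac{u'}N\Big)+O(\varepsilon^3).$$

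Thus $s_1+s_2=\kappa\delta^2+O(\varepsilon^3)$ and $s_1^2+s_2^2=2\delta^2+O(\varepsilon^3)$. Taylor's formula gives

$$(1+s_1)^{-\theta}+(1+s_2)^{-\theta}=2-\theta\kappa\delta^2+\theta(\theta+1)\delta^2+O(\varepsilon^3)=2-\theta\delta^2+O(\varepsilon^3).$$

Since $\varepsilon^3/\delta^2\le\kappa^2R^3/N\le\kappa^2/C_\theta$, the right side is less than 2 when $C_\theta$ is large enough. By the two properties of a $\theta$-bound,

$$g(\hat x)^{-\theta}\le\tfrac12\big(f(x^1)^{-\theta}+f(x^2)^{-\theta}\big)<Z^{-\theta}.$$

So $g(\hat x)>z^*$ at a point of $Q$, a contradiction. □

The B&B of [14] has one further pruning rule. It excludes time-bomb $j$ when $p_j\pi_j/(1-\pi_j)$ does not exceed the profit already packed. In the instance above,

$$\frac{p_j\pi_j}{1-\pi_j}=\frac{p_j}{\varphi(u_j)-1}\ge\frac{MN}{R}=KZ,$$

while every feasible profit is below $2Z$. The rule never applies, so that algorithm explores its complete tree, even if it starts from an optimal solution.

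**Observation.** The second condition on $\theta$-bounds weakens as $\theta$ grows, but it cannot be replaced by quasi-concavity. The function equal to $z^*$ where $w^\top x\le c$, and to $\sum_jp_j$ elsewhere, is quasi-concave and overestimates $f$ at all binary points. It closes the root node of every instance.

## 6. Conclusions

We determined the worst-case cost of solving the 01-TB-KP by reduction to the ordinary knapsack problem, in the models of Section 2. Re-pricing the time-bombs saves a factor $\Theta(\sqrt t)$ over subset enumeration. Using $k$ artificial items with side constraints saves a factor $k+1$ for the decision problem, up to rounding. Stronger log-concave relaxations, valid cuts and general disjunctions save no leaf in the worst case.

The hard instances have exponentially large numbers and exponentially small relative gaps. They are consistent with the pseudo-polynomial algorithm of [14] and with its good computational results, and they say nothing about approximation to a fixed tolerance.

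Two questions remain open. The first is whether a deterministic algorithm can find the optimum with $(1+o(1))\binom{t}{\lfloor t/2\rfloor}$ re-pricing calls, regardless of the size of the numbers. The second is how many calls are needed when a call may exceed the capacity $c$ or alter the deterministic items.
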